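# COUNTING INDICES: AN ELEMENTARY PROOF OF THE CORRECTED DE-BIASING BOUND FOR LINEARIZED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic rounding adds more error to a single diffusion step than round-to-nearest, but its errors can cancel across steps. The main theorem of *De-Biasing Diffusion* quantifies this for a linearized sampler, comparing bounded, independent, centered noise with equally correlated deterministic noise. Its proof imports a vector Bernstein inequality that rests on Lieb's concavity theorem. In this work, we give a short, self-contained proof that multiplies out a power of an inner product and counts indices. It needs neither matrix analysis nor the Hessian estimate and conditioning of the standard alternative, due to Pinelis. We keep the exponent, lower the prefactor from 28 to 2, and remove the side condition. The constants must be defined by the inequalities for which the original proof uses them. We show that the theorem is false with its literal definitions, and give explicit valid constants in three cases, including denoisers with a sufficiently small Lipschitz constant.

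## 1 INTRODUCTION

A diffusion model calls its denoiser many times per image, which makes low-precision arithmetic attractive. The repetition also changes which rounding errors matter. Independent centered errors typically accumulate like $\sqrt T$ over $T$ steps, while positively correlated errors can accumulate like $T$.

The paper *De-Biasing Diffusion* (henceforth DBD) turns this observation into a probability bound. Its main theoretical result is Lemma 1 of its Appendix H, summarized informally in its Eq. (7). In a linearized model, the lemma bounds the probability that unbiased quantization ends at least as far from the full-precision output as deterministic quantization.

The difficulty is to bound the tail of a sum of random vectors with the exact Bernstein exponent and no dependence on the dimension. DBD cites this step. As we describe in Sec. 2, the cited proof uses matrix analysis, and the simplest alternative known to us uses a differential inequality and an induction over conditional expectations.

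In this work, we replace these tools with one expansion. An even power of the norm of a sum is a sum of products of inner products. A product in which some index appears exactly once has mean zero, and Cauchy–Schwarz handles all the others. The complete proof is in Sec. 4.1.

**We do not prove the literal wording of DBD's lemma, because it is false.** The lemma describes two constants as eigenvalues, while its proof uses them as bounds on the gain of accumulated noise. It also defines a norm bound before propagation and uses it afterwards. We define all three constants by the properties that the proof uses. Our theorem therefore covers every instance in which the original argument is valid, with a stronger conclusion. Appendix A gives counterexamples to the literal readings.

## 2 RELATED WORKS

The model, the assumptions, and the reduction to a vector tail bound are due to DBD, as is the correlation computation that ends our proof. For the tail bound, DBD relies on Minsker (2011, Corollary 4.1). That result embeds vectors in self-adjoint matrices and applies an effective-rank matrix Bernstein inequality, proved with Lieb's concavity theorem. Both the prefactor 28 and the side condition come from this route.

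A Bernstein inequality in Hilbert space with prefactor 2 is classical (Pinelis & Sakhanenko, 1985; Pinelis, 1994), following earlier vector inequalities of Prokhorov (1968) and Yurinskii (1976). In Pinelis (1994, Theorem 3.2), the second derivative of $\cosh\|x+ty\|$ is bounded, inserted into Taylor's formula, and used to build a supermartingale. The self-contained Hilbert-space proof of Nguyen-Cung & Nguyen (2026, Appendix B.1) follows the same plan. This is the simplest earlier route we know, and it is our baseline. Our intermediate inequality (6) and the choice of $\cosh$ as a test function both belong to this literature.

Other approaches reduce the dimension first. Kallenberg & Sztencel (1991) replace a Hilbert-space martingale by a planar one, which requires a separate construction. The method of Yurinskii (1974) treats the norm as a scalar variable and bounds its deviation from its mean. This shifts the threshold, so it does not directly give the exponent needed here.

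Expanding even moments and discarding terms with an unrepeated index is also an old device, familiar from Khintchine's inequality. Our point is that it suffices here, with no symmetrization and no loss in the exponent. We have not seen this derivation of (6) in print. However, we have not examined the full texts of the papers above that predate 1994, and we claim no priority over them.

## 3 PRELIMINARIES

### 3.1 THE QUANTIZED DIFFUSION PROCESS

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Let $f_t$ be the denoiser at step $t$, $\Delta_t$ the step size, and $z_t$ the quantization noise. From a common deterministic starting point, the full-precision and quantized samplers follow

$$
X_t=X_{t-1}+\Delta_t f_t(X_{t-1}),\qquad
X^q_t=X^q_{t-1}+\Delta_t\big(f_t(X^q_{t-1})+z_t\big),\qquad t=1,\dots,T.
$$

Define the deterministic matrices

$$
\mathbb T_t=I+\Delta_t\,Df_t(X_{t-1}),\qquad A_\tau=\mathbb T_T\cdots\mathbb T_{\tau+1},\qquad A_T=I.
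$$

We call the $A_\tau$ *propagators*. As in DBD, we compare a deterministic noise sequence $\bar z_t$ with a sequence $\tilde z_t$ of independent, bounded, mean-zero random vectors. The latter need not be identically distributed. Put $\bar Z_t=\Delta_t\bar z_t$ and $\tilde Z_t=\Delta_t\tilde z_t$. DBD makes the following four assumptions.

**Assumption 1.** *The Taylor remainders contribute nothing to $X^q_T-X_T$. The two final errors are therefore*

$$
\delta X_T=\sum_{\tau=1}^T A_\tau\tilde Z_\tau,\qquad \delta\bar X_T=\sum_{\tau=1}^T A_\tau\bar Z_\tau .
$$

**Assumption 2.** *For some $\alpha>0$ and all $t$, $\mathbb E\|\tilde z_t\|^2=\alpha\|\bar z_t\|^2$.*

**Assumption 3.** *All the vectors $\bar Z_t$ have the same norm $r>0$.*

**Assumption 4.** *For some $\bar c\in[-1,1]$ and all $i\ne j$, $\langle\bar Z_i,\bar Z_j\rangle=\bar c\,r^2$.*

Throughout, we abbreviate

$$
s_\tau=A_\tau\tilde Z_\tau,\qquad v_\tau=\mathbb E\|s_\tau\|^2,\qquad \sigma^2=\sum_\tau v_\tau,\qquad b=\|\delta\bar X_T\|.
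$$

Note that $\sigma^2\ge v_T=\alpha r^2>0$.

### 3.2 THE DE-BIASING BOUND

Under Assumptions 1–4 and the side condition $b\ge\frac16\big(U+\sqrt{U^2+36\sigma^2}\big)$, DBD's lemma asserts

$$
P\big(\|\delta X_T\|\ge b\big)<28\exp\Big(-\frac{\zeta\omega}{2\alpha}(1-\bar c+\bar cT)\Big),
\qquad \zeta=\frac{\sigma^2}{\sigma^2+bU/3},\quad \omega=\frac{\lambda_{\min}^2}{\lambda_{\max}^2}. \tag{1}
$$

There, $U$ is described as a bound on $\|\tilde z_\tau\|$, but DBD's Eq. (17) uses it as a bound on $\|s_\tau\|$. The first implies the second when $|\Delta_\tau|\,\|A_\tau\|\le1$.

Similarly, $\lambda_{\min}$ and $\lambda_{\max}$ are described as the extreme eigenvalues of the propagators. They enter the proof only in the passage from DBD's Eq. (19) to its Eq. (20), where they serve as *gains*:

$$
\Big\|\sum_\tau A_\tau\bar Z_\tau\Big\|\ge\lambda_{\min}\Big\|\sum_\tau\bar Z_\tau\Big\|,
\qquad
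\sum_\tau\mathbb E\|A_\tau\tilde Z_\tau\|^2\le\lambda_{\max}^2\sum_\tau\mathbb E\|\tilde Z_\tau\|^2. \tag{2}
$$

We adopt these uses as definitions. This excludes no sampler, since constants $\lambda_{\min}\ge0$ and $\lambda_{\max}>0$ satisfying (2) always exist. Sec. 4.3 gives explicit values.

## 4 BOUNDING THE UNBIASED ERROR

### 4.1 THE BOUND AND ITS PROOF

**Theorem 1.** *Let the noises $\tilde z_t$ be independent, bounded and centered, and let Assumptions 1–4 hold. Then, in every dimension and for every $T\ge1$,*

$$
P\big(\|\delta X_T\|\ge\|\delta\bar X_T\|\big)<2\exp\Big(-\frac{\zeta\omega}{2\alpha}(1-\bar c+\bar cT)\Big), \tag{3}
$$

*where:*

- *$\zeta=\sigma^2/(\sigma^2+bU/3)$, for any $U$ with $\|s_\tau\|\le U$ almost surely for all $\tau$;*
- *$\omega=\lambda_{\min}^2/\lambda_{\max}^2$, for any $\lambda_{\min}\ge0$ and $\lambda_{\max}>0$ satisfying (2).*

*Proof.* Write $S=\delta X_T=\sum_\tau s_\tau$. For even $n$,

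$$
\|S\|^n=\langle S,S\rangle^{n/2}=\sum_{i_1,\dots,i_n=1}^T\langle s_{i_1},s_{i_2}\rangle\cdots\langle s_{i_{n-1}},s_{i_n}\rangle. \tag{4}
$$

Consider a term in which each index $\tau$ occurs $k_\tau$ times. If some $k_\tau=1$, the term is linear in the independent centered vector $s_\tau$, so its mean is zero. Otherwise, Cauchy–Schwarz and independence bound its mean by $\prod_\tau\mathbb E\|s_\tau\|^{k_\tau}$. In both cases the mean is at most $\prod_\tau m_\tau(k_\tau)$, where

$$
m_\tau(0)=1,\qquad m_\tau(1)=0,\qquad m_\tau(k)=v_\tau U^{k-2}\quad(k\ge2).
$$

There are $n!/(k_1!\cdots k_T!)$ terms with these multiplicities. For $\theta\ge0$, multiply (4) by $\theta^n/n!$, take expectations, and sum over even $n$:

$$
\mathbb E\cosh(\theta\|S\|)
\le\sum_{k_1,\dots,k_T\ge0}\ \prod_\tau\frac{m_\tau(k_\tau)\,\theta^{k_\tau}}{k_\tau!}
=\prod_\tau\Big(1+v_\tau\sum_{k\ge2}\frac{\theta^kU^{k-2}}{k!}\Big). \tag{5}
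$$

Here we have also included the tuples with odd total, whose contributions are nonnegative.

Take $\theta=\zeta b/\sigma^2$, so that $\theta U/3=1-\zeta<1$. Since $k!\ge2\cdot3^{k-2}$, the last series in (5) is at most $\frac{\theta^2}{2}\sum_{j\ge0}(1-\zeta)^j=\frac{\theta^2}{2\zeta}$. By $1+x\le e^x$, the product is at most $e^{\theta^2\sigma^2/(2\zeta)}=e^{\theta b/2}$. Markov's inequality and $\cosh x>e^x/2$ now give

$$
P(\|S\|\ge b)\le\frac{e^{\theta b/2}}{\cosh(\theta b)}<2e^{-\theta b/2}=2\exp\Big(-\frac{\zeta b^2}{2\sigma^2}\Big). \tag{6}
$$

Finally, (2) and Assumptions 2–4 give $b^2\ge\lambda_{\min}^2Tr^2(1-\bar c+\bar cT)$ and $\sigma^2\le\lambda_{\max}^2\alpha Tr^2$. Substituting these in (6) proves (3). $\square$

The last step uses only the quotient of the two inequalities in (2), with the first one squared. That quotient is exactly the step from DBD's Eq. (19) to its Eq. (20). Hence (3) holds for every $\omega$ for which that step is valid.

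### 4.2 THE EFFECT OF THE NUMBER OF STEPS

DBD simplifies its lemma with two optional assumptions, $U/b=\Theta(1/T)$ and $\omega=\Theta(1)$. The following corollary makes the resulting decay precise. Its second part shows that the first optional assumption is already enough for exponential decay.

**Corollary 2.** *In the setting of Theorem 1,*

$$
P(\|\delta X_T\|\ge b)<2\exp\Big(-\zeta\omega\,\frac{\bar cT}{2\alpha}\Big). \tag{7}
$$

*If also $b\ge\kappa TU$ for some $\kappa>0$, then, whatever the value of $\omega$,*

$$
P(\|\delta X_T\|\ge b)<2\exp\Big(-\frac{\kappa^2T}{2(1+\kappa/3)}\Big). \tag{8}
$$

*Proof.* Eq. (7) follows from (3) and $\bar c\le1$. For (8), use $\sigma^2\le TU^2$ in (6):

$$
\frac{\zeta b^2}{\sigma^2}=\Big(\frac{\sigma^2}{b^2}+\frac{U}{3b}\Big)^{-1}\ge\Big(\frac1{\kappa^2T}+\frac1{3\kappa T}\Big)^{-1}=\frac{\kappa^2T}{1+\kappa/3}.\qquad\square
$$

The informal bound in DBD's main text is (7) with an unspecified prefactor and with $\zeta\omega$ approximated by 1. Appendix A.3 shows that this factor cannot be dropped from a rigorous statement.

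### 4.3 CHOOSING THE GAINS

The choice $\lambda_{\max}=\max_\tau\|A_\tau\|$ always satisfies (2). It is the largest eigenvalue when the propagators are symmetric positive definite. The lower gain needs more care, because different propagators can make correlated vectors cancel. The next proposition supplies a verification that is missing from DBD. It is not needed for Theorem 1, and is proved in Appendix B.

**Proposition 3.** *Under Assumptions 3 and 4 with $\bar c>0$, the first inequality in (2) holds in each of the following cases.*

**(a) Scalar propagators.** *Each $A_\tau=a_\tau I$ with $a_\tau\ge0$, and $\lambda_{\min}=\min_\tau a_\tau$.*

**(b) Small Lipschitz constant.** *Each $f_t$ is $\beta$-Lipschitz, $\prod_t(1+\beta|\Delta_t|)\le1+\bar c$, and $\lambda_{\min}=\prod_t(1-\beta|\Delta_t|)$.*

**(c) Symmetric propagators.** *Each $A_\tau$ is symmetric with spectrum in $[m,M]\subset(0,\infty)$, and*

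$$
\lambda_{\min}=\max\Big\{0,\ \frac{M+m}{2}-\frac{M-m}{2\sqrt{\bar c}}\Big\}.
$$

In case (a), the eigenvalue reading is correct. Case (b) justifies, under an explicit smallness condition, the value of $\lambda_{\min}$ that DBD proposes when discussing its Assumption 6. At DBD's measured correlation $\bar c=0.16$, case (c) gives a positive gain whenever $M/m<7/3$. This threshold is sharp, since the counterexample in Appendix A.1 has $M/m=7/3$.

## 5 COMPARISON OF PROOFS

Tab. 1 compares three routes to the bound once their cited ingredients are unfolded. All three finish with a geometric-series estimate, Markov's inequality, and DBD's correlation computation. They differ in how they bound the exponential moment.

Table 1: Ingredients needed before the common final steps.

| Route | Ingredients | Prefactor | Side condition |
|---|---|---|---|
| DBD, via Minsker (2011) | Self-adjoint dilation; Lieb's concavity theorem; operator monotonicity of the logarithm; iterated conditioning; effective-rank trace estimate | 28 | Yes |
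| Via Pinelis (1994) | Second derivative of $\cosh$ of the norm, with care at the origin; two hyperbolic inequalities; Taylor's integral remainder; iterated conditioning | 2 | No |
| This work | Expansion (4); Cauchy–Schwarz; the multinomial count | 2 | No |

The earlier methods are more general: Minsker's covers matrices, and Pinelis's covers martingales in smooth Banach spaces. DBD's model involves only independent Euclidean vectors, and expansion (4) uses that structure directly.

## 6 CONCLUSION

With its constants defined as its proof requires, the de-biasing bound for linearized diffusion follows from counting repeated indices. The argument gives the original exponent, a smaller prefactor, and no side condition. It also separates two questions. Concentration of independent unbiased noise holds for arbitrary deterministic propagators. Accumulation of the deterministic noise depends on whether the propagators cancel it, which their eigenvalues alone do not determine.

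**Reproducibility.** This work contains no experiments. Every result is proved in Sec. 4 or in Appendices A and B.

## REFERENCES

DBD. *De-Biasing Diffusion: Data-Free FP8 Quantization of Text-to-Image Models with Billions of Parameters.* Manuscript, authors not listed.

O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88, 1991.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. arXiv:1112.5448, 2011. Numbering follows the revised version.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994. arXiv:1208.2200.

I. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory of Probability and its Applications*, 30, 1985.

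Yu. V. Prokhorov. An extension of the S. N. Bernstein inequalities to multidimensional distributions. *Theory of Probability and its Applications*, 13, 1968.

V. V. Yurinskii. Exponential bounds for large deviations. *Theory of Probability and its Applications*, 19, 1974.

V. V. Yurinskii. Exponential inequalities for sums of random vectors. *Journal of Multivariate Analysis*, 6, 1976.

## A LIMITATIONS OF THE LITERAL STATEMENT

All the examples below use linear denoisers, so Assumption 1 holds exactly.

### A.1 EIGENVALUES ARE NOT GAINS

We show that (1) fails when $\omega$ is the squared eigenvalue ratio. The example has symmetric positive definite propagators and DBD's empirical values $\alpha=4$ and $\bar c=0.16$.

Let $T=n^2$ with $n\ge6$, let $\Delta_t=1$, and let $e_0,\dots,e_T,u$ be an orthonormal basis of $\mathbb R^{T+2}$. With independent uniform signs $\xi_\tau$, set

$$
\bar Z_\tau=\tfrac25e_0+\tfrac{\sqrt{21}}5e_\tau,\qquad \tilde Z_\tau=2\xi_\tau u .
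$$

Assumptions 2–4 hold with $\alpha=4$, $r=1$ and $\bar c=4/25$.

On the span of $e_0,\dots,e_T$, let $R_\tau$ be the reflection in the hyperplane orthogonal to $\bar Z_\tau+e_0$. Extend it by $R_\tau u=0$. Since $\bar Z_\tau$ and $e_0$ are unit vectors, $R_\tau\bar Z_\tau=-e_0$. Define

$$
A_\tau=\begin{cases}I+\frac25R_\tau,&\tau\le T-5n,\\ I,&\tau>T-5n.\end{cases}
$$

These are the propagators of the denoisers $f_1=0$ and $f_t(x)=(A_t^{-1}A_{t-1}-I)x$ for $t\ge2$. Their extreme eigenvalues are $3/5$ and $7/5$, so the literal definition gives $\omega=9/49$.

For $\tau\le T-5n$, the propagator cancels the $e_0$ component of $\bar Z_\tau$. Every propagator fixes $u$. Therefore

$$
\delta\bar X_T=2n\,e_0+\tfrac{\sqrt{21}}5\sum_{\tau=1}^Te_\tau,\qquad \delta X_T=2u\sum_{\tau=1}^T\xi_\tau .
$$

Thus $b=11n/5$ and $\sigma=2n$, and $U=2$ is valid under either definition. The side condition holds because

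$$
\tfrac16\big(2+\sqrt{4+144n^2}\big)\le2n+\tfrac23\le\tfrac{11}{5}n .
$$

As $n\to\infty$, we have $\zeta\to1$, so the right side of (1) tends to zero. By the central limit theorem, however, the left side satisfies

$$
P\Big(\Big|\sum_\tau\xi_\tau\Big|\ge1.1\sqrt T\Big)\longrightarrow P\big(|\mathcal N(0,1)|\ge1.1\big)>0.27 .
$$

Hence (1) fails for all large $n$.

Using singular values does not help, since here they equal the eigenvalues. Neither does taking the extremes over all partial products $\mathbb T_t\cdots\mathbb T_{\tau+1}=A_t^{-1}A_\tau$. Their eigenvalues and singular values lie in $[3/7,7/3]$, so $\omega$ would still be bounded away from zero.

### A.2 THE NORM BOUND MUST APPLY TO THE SUMMANDS

Work in dimension one, with $T=1$, $f_1=0$, $\Delta_1=20$ and $\bar z_1=1$. Let $\tilde z_1$ equal $1$ or $-1$ with probability $1/40$ each, and $0$ otherwise. Then $\alpha=1/20$, $\omega=1$, $b=20$ and $\sigma^2=20$.

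The literal choice $U=1$ satisfies the side condition and gives $\zeta=3/4$. The right side of (1) is then $28e^{-7.5}<0.016$, while the left side is $0.05$.

### A.3 THE FACTOR $\zeta\omega$ CANNOT BE DROPPED

Work in dimension one, with $f_t=0$, $\Delta_t=1$ and $\bar z_t=1$. Let the $\tilde z_t$ be independent, equal to $4$ with probability $1/5$ and to $-1$ otherwise. Then $\alpha=4$, $\bar c=\omega=1$, $b=T$ and $U=4$, so DBD's two optional assumptions also hold.

Let $T$ be a multiple of 5. If exactly $2T/5$ of the noises equal $4$, then $\delta X_T=T$. Hence

$$
P(|\delta X_T|\ge b)\ge\binom{T}{2T/5}\Big(\frac25\Big)^{2T/5}\Big(\frac35\Big)^{3T/5}\Big(\frac{16}{27}\Big)^{T/5}\ge\frac{1}{T+1}\Big(\frac{16}{27}\Big)^{T/5}.
$$

The last inequality holds because $2T/5$ is the mode of $\mathrm{Binomial}(T,2/5)$. Since $\frac15\log\frac{27}{16}<0.105<\frac18=\frac{\bar c}{2\alpha}$, this probability is not $O\big(e^{-\bar cT/(2\alpha)}\big)$.

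## B PROOF OF PROPOSITION 3

**(a)** All the inner products $\langle\bar Z_i,\bar Z_j\rangle$ are nonnegative, so

$$
\Big\|\sum_\tau a_\tau\bar Z_\tau\Big\|^2=\sum_{i,j}a_ia_j\langle\bar Z_i,\bar Z_j\rangle\ge\big(\min_\tau a_\tau\big)^2\Big\|\sum_\tau\bar Z_\tau\Big\|^2 .
$$

**(b)** Put $\varepsilon_t=\beta|\Delta_t|$, so that $\|\mathbb T_t-I\|\le\varepsilon_t\le\bar c\le1$. For $i\le t$, let $B_{t,i}=\mathbb T_t\cdots\mathbb T_{i+1}$, with $B_{t,t}=I$. For $0\le t\le T$, define

$$
x_t=\sum_{i\le t}B_{t,i}\bar Z_i,\qquad y_t=x_t+\sum_{j>t}\bar Z_j .
$$

Multiplying out the product gives $\|B_{t,i}-I\|\le\prod_k(1+\varepsilon_k)-1\le\bar c$. Therefore, for $i\le t<j$,

$$
\langle B_{t,i}\bar Z_i,\bar Z_j\rangle\ge\bar cr^2-\bar cr^2=0.
$$

Summing gives $\langle x_t,y_t-x_t\rangle\ge0$, and so $\|x_t\|\le\|y_t\|$. Since $y_t-y_{t-1}=(\mathbb T_t-I)x_{t-1}$, it follows that $\|y_t\|\ge(1-\varepsilon_t)\|y_{t-1}\|$. Iterating from $y_0=\sum_\tau\bar Z_\tau$ to $y_T=\sum_\tau A_\tau\bar Z_\tau$ proves the claim.

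**(c)** We have $\|A_\tau-\frac{M+m}2I\|\le\frac{M-m}2$, so the triangle inequality gives

$$
\Big\|\sum_\tau A_\tau\bar Z_\tau\Big\|\ge\frac{M+m}2\Big\|\sum_\tau\bar Z_\tau\Big\|-\frac{M-m}2\,Tr .
$$

Also, $\|\sum_\tau\bar Z_\tau\|^2=Tr^2(1-\bar c+\bar cT)\ge\bar c\,T^2r^2$. Substituting $Tr\le\|\sum_\tau\bar Z_\tau\|/\sqrt{\bar c}$ proves the claim. $\square$

## C LIMITATIONS

Our results concern DBD's model and inherit its idealizations. In a real sampler, the Taylor remainders need not vanish, and the distribution of the rounding noise depends on earlier steps. Our expansion uses independence. For noise that is only conditionally centered, the martingale inequalities of Pinelis (1994) are the appropriate tool.

The conditions in Proposition 3 are sufficient, and we do not claim that any particular trained model satisfies them. The counterexamples concern the wording of a mathematical statement and do not bear on DBD's experimental findings.
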